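# Sharp Rates and Exact Asymptotics for Covariate-Adaptive Randomization with a Diverging Number of Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariate-adaptive randomization assigns $n$ units sequentially so that $q$ covariate features stay balanced. Tao and Zhang (2026a) bounded the mean squared imbalance of two such procedures when $q$ grows with $n$, leaving polynomial gaps between their upper and lower bounds. We close these gaps under weaker moment conditions. The order is $q\min(n,q)$ for the imbalance-efficient procedure and $q\min(n,q+n^\gamma)$ for the imbalance-robust procedure. We then find the leading constant. For the first procedure, and for the second with a symmetric allocation function, the imbalance concentrates around an explicit deterministic value whenever $q\to\infty$. This requires four moments, no independence among features, and no relation between $n$ and $q$. Finally, if the feature vector has length of order $\sqrt q$, the shift problem of the imbalance-efficient procedure under unequal allocation disappears as $q\to\infty$.

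## 1 Introduction

Covariate-adaptive randomization (CAR) biases each treatment assignment toward the arm that improves covariate balance. Classical examples for discrete covariates are the procedures of Pocock and Simon (1975) and Hu and Hu (2012). Ma et al. (2024) unified many such procedures through a feature map and a biased coin acting on the Euclidean norm of the feature imbalance.

Liu et al. (2025) allowed unequal allocation and discovered the shift problem: a covariate outside the feature map can have an imbalance of order $n$. Zhang (2026) avoided it by gradually weakening the coin. Fang and Ma (2026) and Tao and Zhang (2026b) proposed other modifications. Following Tao and Zhang (2026a), we call the constant coin imbalance-efficient CAR (IE-CAR) and the weakening coin imbalance-robust CAR (IR-CAR).

The closest earlier work is Tao and Zhang (2026a), who let the feature dimension $q$ diverge. For IE-CAR with $q=o(n)$ and $\nu\ge4$ moments, they showed that the mean squared imbalance is $\Omega(q^2)$ and $O(q^2(n/q)^{1/(\nu-1)})$. They gave analogous bounds for IR-CAR and left the behavior of additional covariates under IE-CAR open.

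Related questions arise in online vector balancing. For vectors with independent entries and $q$ proportional to $n$, Fiedler et al. (2026) and Jo and Lee (2026) determined the best achievable maximum-norm imbalance. Gheissari and Jagannath (2025) proved universality of scaling limits of stochastic gradient descent for mixtures of product distributions. Our setting has dependent coordinates, a possibly discontinuous rule, and a possibly unbounded ratio $n/q$.

This paper makes three contributions. First, we determine the order of the imbalance for both procedures; for IE-CAR, two moments suffice. Second, we identify a deterministic equivalent of the imbalance, which has a universal closed form in the main regimes. Third, we prove a law of large numbers for additional covariates under IE-CAR, answering the first-order part of the open question above.

Section 2 gives the framework. Sections 3 and 4 treat IE-CAR and IR-CAR, Section 5 gives examples, and Section 6 concludes. All proofs are in the Supplementary Material.

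## 2 Framework and Notation

### 2.1 General Framework

Unit $i$ has covariates $X_i$, features $\phi_i=\phi(X_i)\in\mathbb R^q$ and assignment $T_i\in\{0,1\}$. The target proportion is $\pi\in(0,1)$, and $v=\pi(1-\pi)$. Put
$$\Lambda_m=\sum_{i=1}^m(T_i-\pi)\phi_i,\qquad \mathrm{Imb}_m=\|\Lambda_m\|^2 .$$
Let $\mathcal F_m$ be the history of the first $m$ units. Both procedures use fresh randomness to assign
$$\mathbb P(T_{m+1}=1\mid\mathcal F_m,X_{m+1})=\pi-f_m(\Lambda_m^\top\phi_{m+1}),\qquad f_m(y)=f\big(y/(m\vee1)^\gamma\big),$$
for a fixed nondecreasing $f$ with $f(0)=0$ and a fixed $\gamma\in[0,1)$.

Write $\phi=\phi(X)$ for a generic feature vector and $\Sigma=\mathbb E[\phi\phi^\top]$. Passing to orthonormal coordinates on the range of $\Sigma$ changes neither the procedure nor $\mathrm{Imb}_n$. We therefore take $\Sigma$ nonsingular, so that $q$ is its rank. Both $q$ and the law of $\phi$ may depend on $n$.

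Let $\xi$ be standard normal and put $\alpha_m(s)=s^{-1/2}\mathbb E[\xi f_m(\sqrt s\,\xi)]$. Define deterministic matrices by $\Psi_0=0$ and
$$\Psi_{m+1}=(I-A_m)\Psi_m(I-A_m)+v\Sigma,\qquad A_m=\mathbb E\big[\alpha_m(q+\phi^\top\Psi_m\phi)\,\phi\phi^\top\big].\tag{1}$$
This recursion linearizes the procedure as if $\Lambda_m$ were $\mathcal N(0,\Psi_m)$. The summand $q$ is a lower-order regularization that keeps $A_m$ small.

### 2.2 Notation

We write $\mathrm{Imb}_n\simeq a_n$ if $\mathbb E|\mathrm{Imb}_n/a_n-1|\to0$ as $n\to\infty$. The operator, Frobenius and trace norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The letter $x$ denotes a copy of $\phi$ independent of the experiment, $\mathbb E_x$ integrates over $x$ only, and $\|w\|_2=(\mathbb E_x|w(x)|^2)^{1/2}$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on the procedure and the constants in the hypotheses.

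## 3 Imbalance-Efficient CAR Procedures

### 3.1 Framework

IE-CAR has $\gamma=0$ and $f(y)=(\rho-\pi)\operatorname{sgn}(y)$, where $\pi<\rho<\min(1,2\pi)$. Thus $\alpha_m(s)=\beta/\sqrt s$, where
$$\beta=(\rho-\pi)\,\mathbb E|\xi|\approx0.798\,(\rho-\pi).$$

### 3.2 Theoretical Properties of Imbalance Measure

**Assumption 1.** The covariates $X_1,\dots,X_n$ are independent copies of $X$.

**Assumption 2.** There are constants $\kappa,K>0$ such that $\mathbb E|u^\top\phi|\ge\kappa$ and $\mathbb E(u^\top\phi)^2\le K$ for all unit vectors $u$.

**Assumption 3.** $\mathbb E(u^\top\phi)^4\le K$ for all unit vectors $u$.

Assumption 3 gives $\mathbb E\|\phi\|^4\le Kq^2$. Under it, Hölder's inequality shows that Assumption 2 amounts to a lower bound on the eigenvalues of $\Sigma$. Hence Assumptions 1–3 are the conditions of Tao and Zhang (2026a) with their smallest moment exponents, $\nu=\iota=4$. Our first theorem does not need Assumption 3.

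**Theorem 3.1.** *Under Assumptions 1 and 2, IE-CAR satisfies, for all $n,q\ge1$,*
$$\mathbb E[\mathrm{Imb}_n]\asymp q(n\wedge q)+\mathbb E\big[\|\phi\|^2(n\wedge\|\phi\|)\big].$$
*In particular, $\mathbb E[\mathrm{Imb}_n]\asymp q(n\wedge q)$ if $\mathbb E\|\phi\|^3=O(q^2)$.*

With four moments and $q=o(n)$, the earlier upper bound was $O(n^{1/3}q^{5/3})$. Even with all moments it contained a factor $(n/q)^\varepsilon$. Theorem 3.1 shows that $\mathbb E\|\phi\|^3=O(q^2)$ is necessary and sufficient for a bound $O(q^2)$ valid at every sample size.

The next theorem gives the leading constant. Two of its special cases use the thin-shell condition
$$\|\phi\|^2/\operatorname{tr}\Sigma\xrightarrow{P}1.\tag{2}$$

**Theorem 3.2.** *Suppose that Assumptions 1–3 hold and $q\to\infty$. Under IE-CAR,*
$$\mathrm{Imb}_n\simeq\operatorname{tr}\Psi_n .$$
*Moreover:*

*(i) If $q=o(n)$ and (2) holds, then $\mathrm{Imb}_n\simeq v^2q\operatorname{tr}\Sigma/(4\beta^2)$.*

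*(ii) If $n/q\to t\in(0,\infty)$, $\Sigma=I$ and (2) holds, then $\mathrm{Imb}_n\simeq q^2y(t)$, where $y'=v-2\beta\sqrt y$ and $y(0)=0$.*

*(iii) If $n=o(q)$, then $\mathrm{Imb}_n\simeq vn\operatorname{tr}\Sigma$.*

Complete randomization (CR) has $\mathbb E[\mathrm{Imb}_n]=vn\operatorname{tr}\Sigma$. Part (ii) therefore measures a gain that orders of magnitude do not show. For $\pi=1/2$, $\rho=0.9$ and $q=n$, the limiting imbalance is about 39% of that under CR.

### 3.3 Theoretical Properties of Additional Covariates

Let $(X_i,Z_i)$ be independent copies of $(X,Z)$, where $Z$ is real and is not used in the randomization. We impose the following condition, which is weaker than (2):
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathbb P(\|\phi\|^2<\delta q)=0.\tag{3}$$

**Theorem 3.3.** *Suppose that Assumptions 1–3 and (3) hold, $q\to\infty$, and $Z$ is uniformly integrable over $n$. Under IE-CAR, for every $\pi\in(0,1)$,*
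$$\mathbb E\Big|\frac1n\sum_{i=1}^n(T_i-\pi)Z_i\Big|\to0.\tag{4}$$

Thus the shift vanishes without any change to the procedure, however slowly $q$ diverges. Applying (4) to $Z=1$ and to uniformly integrable potential outcomes shows that the difference-in-means estimator is consistent.

## 4 Imbalance-Robust CAR Procedures

### 4.1 Framework

IR-CAR has $0<\gamma<1$ and $f=\pi-\ell$, where $\ell:\mathbb R\to(0,1)$ is nonincreasing, $\ell(0)=\pi$ and $\ell'(0)<0$. We call $\ell$ *symmetric* if it is continuous and $\ell(y)+\ell(-y)=2\pi$. The clipped linear function in the simulations of Tao and Zhang (2026a) is symmetric for both allocation ratios used there.

### 4.2 Theoretical Properties of Imbalance Measure

**Theorem 4.1.** *Suppose that Assumptions 1 and 2 hold and $\mathbb E\|\phi\|^3=O(q^{3/2})$. Under IR-CAR, as $n\to\infty$ with arbitrary $q\ge1$,*
$$\mathbb E[\mathrm{Imb}_n]\asymp q\,\{n\wedge(q+n^\gamma)\}.$$

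**Theorem 4.2.** *Suppose that Assumptions 1–3 hold and $q\to\infty$. Under IR-CAR:*

*(i) If $q=o(n^\gamma)$, then $\mathrm{Imb}_n\simeq vqn^\gamma/(2|\ell'(0)|)$.*

*(ii) If $n^\gamma=O(q)$ and $\ell$ is symmetric, then $\mathrm{Imb}_n\simeq\operatorname{tr}\Psi_n$.*

*(iii) If, in addition to the conditions in (ii), $q=o(n)$ and (2) holds, then $\mathrm{Imb}_n\simeq q\sigma_n^2/\operatorname{tr}\Sigma$. Here $\sigma_n$ is the unique positive solution of*
$$2\sigma_n\,\mathbb E[\xi f(\sigma_n\xi/n^\gamma)]=v\operatorname{tr}\Sigma .$$

Part (iii) describes the transition at $q\asymp n^\gamma$. When $n^\gamma=o(q)$, it reduces to the formula of Theorem 3.2(i) with $\rho=\ell(-\infty)$.

**Remark 4.1.** The upper bounds in Theorems 3.1 and 4.1 use the second condition of Assumption 2 only through $\operatorname{tr}\Sigma=O(q)$. One arXiv version of Tao and Zhang (2026a) allows finitely many diverging eigenvalues. Our upper bounds cover that setting and match the lower bounds stated there.

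### 4.3 Theoretical Properties of Additional Covariates

**Theorem 4.3.** *Under the conditions of Theorem 3.3, (4) also holds for IR-CAR with symmetric $\ell$.*

The law of large numbers of Tao and Zhang (2026a) allows asymmetric $\ell$ but requires at least $q=o(n^\gamma)$. Theorem 4.3 places no upper limit on $q$.

## 5 Examples

### 5.1 Continuous and Binary Covariates

Let $\phi=(1,X^\top)^\top$ with $X=B\varepsilon$. Suppose that the entries of $\varepsilon$ are independent and standardized with bounded fourth moments, and that the square matrix $B$ has singular values bounded away from zero and infinity. Then Assumptions 2 and 3 hold, and $\operatorname{Var}\|\phi\|^2=O(q)$ gives (2). This includes correlated Gaussian covariates and independent standardized binary covariates with success probabilities bounded away from 0 and 1.

### 5.2 Covariates with a Random Scale

Let $\phi=W\varepsilon$, where $\varepsilon$ is uniform on $\{-1,1\}^q$, the variable $W\ge0$ is independent of $\varepsilon$, $q\to\infty$ and $q=o(n)$. Consider IE-CAR.

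If $\mathbb P(W>t)\asymp t^{-\nu}$ for $t\ge1$ with $2<\nu<3$, Theorem 3.1 gives $\mathbb E[\mathrm{Imb}_n]\asymp q^2+q^{\nu/2}n^{3-\nu}$.

If $W$ is Bernoulli$(1/2)$, deleting the units with $W=0$ gives $\mathrm{Imb}_n\simeq v^2q^2/(4\beta^2)$, although $\operatorname{tr}\Sigma=q/2$. Hence (2) cannot be dropped from Theorem 3.2(i). The equivalent $\operatorname{tr}\Psi_n$ remains valid.

## 6 Conclusion

The table lists the deterministic equivalents of $\mathrm{Imb}_n$ under Assumptions 1–3, condition (2), symmetric $\ell$ and $q\to\infty$.

| Procedure | $q=o(n^\gamma)$ | $n^\gamma=O(q)$, $q=o(n)$ | $q=\Omega(n)$ |
|---|---|---|---|
| IE-CAR | $v^2q\operatorname{tr}\Sigma/(4\beta^2)$ | $v^2q\operatorname{tr}\Sigma/(4\beta^2)$ | $\operatorname{tr}\Psi_n\asymp nq$ |
| IR-CAR | $vqn^\gamma/(2\lvert\ell'(0)\rvert)$ | $q\sigma_n^2/\operatorname{tr}\Sigma$ | $\operatorname{tr}\Psi_n\asymp nq$ |

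We have not proved a central limit theorem for additional covariates under IE-CAR. The leading constant also remains open when $\Sigma$ has diverging eigenvalues, and when $\ell$ is asymmetric and $n^\gamma=O(q)$.

# SUPPLEMENTARY MATERIAL

Both procedures satisfy $c(|y|\wedge1)\le|f(y)|\le1$, and IR-CAR also satisfies $|f(y)|\le C|y|$. Write
$$\Lambda_{m+1}=\Lambda_m-b_m+e_{m+1},\qquad b_m=\mathbb E_x[f_m(\Lambda_m^\top x)x].$$
Then $\|b_m\|\le C\|f_m(\Lambda_m^\top x)\|_2\le C$. The martingale difference $e_{m+1}$ has conditional covariance
$$V_m=v\Sigma-(1-2\pi)\mathbb E_x[f_m(\Lambda_m^\top x)xx^\top]-b_mb_m^\top,\qquad 0\preceq V_m\preceq\Sigma.\tag{5}$$

## A Proofs of the Convergence Rates

The loss of one moment below is familiar from queueing theory (Kiefer and Wolfowitz, 1956). We combine a last-exit argument, as in Pemantle and Rosenthal (1999), with the truncation of Fuk and Nagaev (1971), and track the size of the drift.

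**Lemma A.1.** *Suppose that Assumptions 1 and 2 hold, and put $\tau=q+n^\gamma$. For either procedure, $r\in\{2,3\}$ and $m\le n$,*
$$\mathbb E\|\Lambda_m\|^r\le C(q\tau)^{r/2}+C\,\mathbb E\Big[\|\phi\|^r\big\{n\wedge(\sqrt{\tau/q}\,\|\phi\|)\big\}\Big].$$
*Also, $\mathbb E\|\Lambda_m\|^2\le Kmq$.*

*Proof.* We have $yf_m(y)\ge cy^2/(\tau+|y|)$, and the right side is convex and increasing in $|y|$. Jensen's inequality gives
$$\mathbb E[\|\Lambda_{m+1}\|^2\mid\mathcal F_m]\le\|\Lambda_m\|^2-\frac{c\|\Lambda_m\|^2}{\tau+\|\Lambda_m\|}+Kq.$$
This proves the last assertion.

Put $Y_m=\|\Lambda_m\|/\sqrt q$, $D_m=Y_m-Y_{m-1}$ and $U_m=\|\phi_m\|/\sqrt q$. Then $|D_m|\le U_m$, and the $U_m$ are independent copies of a variable $U$ with $\mathbb EU^2\le K$. Use $a-b\le(a^2-b^2)/(2b)$ and $q\le\tau$. For a large constant $B$ and $\delta=c/\sqrt\tau\le1$, we obtain
$$\mathbb E[D_{m+1}\mid\mathcal F_m]\le-\delta\quad\text{whenever }Y_m\ge B\sqrt\tau .$$
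Let $M$ be the martingale part of $Y$. Considering the last $k\le m$ with $Y_k<B\sqrt\tau$ gives
$$Y_m\le C\sqrt\tau+W,\qquad W=\max_{0\le j\le m}(M_m-M_{m-j}-\delta j).$$

For $y\ge1$, put $J=n\wedge(2y/\delta)$ and $p(y)=\mathbb P(\max_{j\le J\wedge m}|M_m-M_{m-j}|>y)$. This maximum is at most twice the forward maximum over the same block. Split each $D_k$ according to whether $U_k\le y$, and center both parts conditionally.

To the part with $U_k\le y$, apply the inequality of Burkholder (1973), valid for martingale differences $d_j$:
$$\mathbb E\max_k\Big|\sum_{j\le k}d_j\Big|^8\le C\,\mathbb E\Big(\sum_j\mathbb E[d_j^2\mid\mathcal F_{j-1}]\Big)^4+C\sum_j\mathbb E|d_j|^8 .$$
Bound the other part in $L_1$. Markov's inequality yields
$$p(y)\le C(\delta y)^{-4}+CJ\,\mathbb E[(U/y)^8\wedge(U/y)].$$
Grouping the values of $y+\delta j$ dyadically gives $\mathbb P(W>y)\le\sum_{i\ge0}p(2^iy)$. Therefore
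$$\mathbb EW^r\le\delta^{-r}+C\int_{1/\delta}^\infty y^{r-1}p(y)\,dy\le C\delta^{-r}+C\,\mathbb E[U^r\{n\wedge(U/\delta)\}],$$
where the last step splits the integral at $y=U$. Multiplying by $q^{r/2}$ completes the proof. ∎

**Proof of Theorems 3.1 and 4.1.** Lemma A.1 gives both upper bounds.

The lower bound $q(n\wedge\tau)$ is due to Tao and Zhang (2026a). We verify it under our assumptions. For $n/2\le m<n$ we have $\mathbb E\|b_m\|^2\le Cq/\tau$. This is immediate if $n^\gamma\le q$. Otherwise the procedure is IR-CAR, and it follows from $|f(y)|\le C|y|$ and Lemma A.1.

If $n\wedge\tau$ exceeds a large constant, then
$$\mathbb E\|e_{m+1}\|^2\ge\{\pi\wedge(1-\pi)\}^2\operatorname{tr}\Sigma-Cq/\tau\ge cq.$$
Take $k=\lfloor\varepsilon(n\wedge\tau)\rfloor$ for a small constant $\varepsilon$. The last $k$ martingale differences are orthogonal to each other and to $\Lambda_{n-k}$, so
$$(\mathbb E\|\Lambda_n\|^2)^{1/2}\ge\sqrt{ckq}-Ck\sqrt{q/\tau}\ge c'\sqrt{q(n\wedge\tau)}.$$
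This completes Theorem 4.1.

For IE-CAR, let $p_i$ be the assignment probability of unit $i$, so that $p_i(1-p_i)\ge c$. Put
$$G=\sum_{i=1}^n(T_i-p_i)\phi_i\mathbb I\{\|\phi_i\|\ge B(n-i)\},\qquad s=\sum_{j=0}^{n-1}\mathbb E[\|\phi\|^2\mathbb I\{\|\phi\|\ge Bj\}].$$
Orthogonality gives $\mathbb E\|G\|^2\le s$. Since $\|\mathbb E[\Lambda_n\mid\mathcal F_i]-\Lambda_i\|\le C(n-i)$, the $i$th summand contributes to $\mathbb E[G^\top\Lambda_n]$ at least
$$\mathbb E\big[\{c\|\phi\|^2-C(n-i)\|\phi\|\}\,\mathbb I\{\|\phi\|\ge B(n-i)\}\big].$$
For large $B$, it follows that $\mathbb E[G^\top\Lambda_n]\ge cs/2$. By the Cauchy–Schwarz inequality,
$$\mathbb E\|\Lambda_n\|^2\ge c's\ge c''\,\mathbb E[\|\phi\|^2\{n\wedge(1+\|\phi\|)\}].$$
This supplies the second term in Theorem 3.1. It also supplies the first when $n\wedge\tau$ is bounded. ∎

## B Gaussian Approximation of the Imbalance Vector

In this section, Assumptions 1–3 hold, $q\to\infty$, $n^\gamma=O(q)$, and $f$ is odd and continuous away from zero. This covers IE-CAR and the setting of Theorem 4.2(ii).

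We construct a linear process driven by the actual martingale differences of the experiment. Its projections on $x$ are nearly Gaussian, and monotonicity of $f$ keeps it close to the imbalance vector.

### B.1 Scaling and Preliminary Lemmas

Put $h=1/(n\wedge q)$ and
$$\theta_m=\sqrt{h/q}\,\Lambda_m,\qquad\zeta_m=\sqrt{h/q}\,e_m,\qquad F_m(y)=(qh)^{-1/2}f_m(\sqrt{q/h}\,y).\tag{B.1}$$
Then $|F_m|\le(qh)^{-1/2}\le1$, and
$$\theta_{m+1}=\theta_m-h\,\mathbb E_x[F_m(\theta_m^\top x)x]+\zeta_{m+1},\qquad\operatorname{Cov}(\zeta_{m+1}\mid\mathcal F_m)=hV_m/q.$$
We repeatedly use the following consequences of Assumption 3, where $B$ is symmetric:
$$\|\mathbb E_x[wx]\|+\|\mathbb E_x[wxx^\top]\|_{\rm op}\le C\|w\|_2,\qquad\|x^\top Bx\|_2\le C\|B\|_*.\tag{B.2}$$

For a bounded function $H$, write $\bar H(y,s)=\mathbb EH(y+\sqrt s\,\xi)$. A prime denotes the derivative in $y$. Differentiating the Gaussian density gives $|\partial_y^j\partial_s^k\bar F_m|\le C_{jk}s^{-j/2-k}$. Monotonicity of $F_m$, applied to $y+\eta\xi$ and $z+\eta'\xi$, gives
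$$(y-z)\{\bar F_m(y,\eta^2)-\bar F_m(z,\eta'^2)\}\ge-2|\eta-\eta'|,\qquad\eta,\eta'\ge0.\tag{B.3}$$

Next let $\mu\in\mathbb R^q$, $S\succeq0$ and $0<\eta\le1$. Put $\omega(x)=\bar F_m(\mu^\top x,\eta^2+x^\top Sx/q)/(\mu^\top x)$, interpreted as a derivative when $\mu^\top x=0$. Oddness gives $0\le\omega\le C/\eta$. If $q\le n$, then
$$\mathbb E_x[\omega xx^\top]\succeq\frac{c}{1+\|\mu\|+\|S\|_{\rm op}^{1/2}}\,I.\tag{B.4}$$
To see this, note that $F_m(y)\ge c(y\wedge1)$ for $y>0$. For odd $H$ and $y>0$, the value $\bar H(y,s)$ is the integral of $H$ over $(0,\infty)$ against a nonnegative kernel. With an independent $U$ uniform on $[-1,1]$, we therefore have
$$\bar F_m(y,s)\ge c\,\mathbb E\operatorname{sgn}(y+U+\sqrt s\,\xi)=c\,\mathbb P(|U+\sqrt s\,\xi|\le y)\ge\frac{c'y}{1+y+\sqrt s}.$$
The last step uses unimodality of $U+\sqrt s\,\xi$. Now (B.4) follows from $\mathbb E_x[\omega(u^\top x)^2]\ge(\mathbb E_x|u^\top x|)^2/\mathbb E_x[1/\omega]$.

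**Lemma B.1.** *(i) For each $\delta>0$, the class $\{x\mapsto x^\top Bx/q:\|B\|_{\rm op}\le1\}$ has a $\delta$-net in $\|\cdot\|_2$ whose size is bounded independently of $n$ and $q$.*

*(ii) Let $g$ be a random function with $|g|\le1$. If $\mathbb E|\mathbb E_x[gw]|^2\le\varepsilon$ for all deterministic $w$ with $\|w\|_2\le1$, then $\mathbb E\|\mathbb E_x[gxx^\top]\|_F^2\le Cq\sqrt\varepsilon$.*

*Proof.* Define $\mathcal TB=x^\top Bx/\sqrt q$, mapping matrices with the Frobenius norm into $L_2$. The operator $\mathcal T\mathcal T^*$ has kernel $(x^\top x')^2/q$. For independent copies $x,x'$, its eigenvalues satisfy
$$\sum_j\lambda_j^2=\mathbb E(x^\top x')^4/q^2\le K^2.$$
Thus $\mathcal T$ is bounded and has at most $K^2\delta^{-4}$ singular values above $\delta$. The class in (i) lies in the image of the unit ball, which proves (i).

For (ii), let $w_j$ be orthonormal eigenfunctions and put $a_j=\mathbb E|\mathbb E_x[gw_j]|^2$. Then $a_j\le\varepsilon$ and $\sum_j a_j\le1$. The expectation in (ii) equals $q\sum_j\lambda_ja_j\le qK\sqrt\varepsilon$. ∎

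The next lemma is a martingale analogue of two classical facts. Typical projections are nearly Gaussian (Diaconis and Freedman, 1984), and regressions on them are nearly linear (Hall and Li, 1993).

**Lemma B.2.** *Fix $L,R,C_0>0$ and $t\in\mathbb R$. Let $M_k=\sum_{j\le k}d_j$, $k\le L/h$, be a martingale such that $\mathbb E[(u^\top d_j)^4\mid\mathcal F_{j-1}]\le C_0(h/q)^2$ for unit vectors $u$. Put*
$$\Gamma_k=q\sum_{j\le k}\operatorname{Cov}(d_j\mid\mathcal F_{j-1}),\qquad\mathcal E_k(x)=\exp\{\mathrm itx^\top M_k+t^2x^\top\Gamma_kx/(2q)\}.$$
*The following bounds hold, with $C$ also depending on $L,R,C_0,t$.*

*(i) For any $h\in(0,1]$, $\mathbb E(\|M_k\|^2-\operatorname{tr}\Gamma_k/q)^2\le C(h+1/q)$.*

*(ii) If $1/q\le h\le1$, and the deterministic complex function $w$ vanishes for $\|x\|^2>Rq$, then*
$$\mathbb E|\mathbb E_x[w(\mathcal E_k-1)]|^2\le Ch\|w\|_2^2,\qquad\mathbb E\|\mathbb E_x[w(\mathcal E_k-1-\mathrm itx^\top M_k)x]\|^2\le C\sqrt h\sup|w|^2.$$

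*Proof.* We have $\|\Gamma_k\|_{\rm op}\le C$, $\mathbb E\|M_k\|^2\le C$ and $\mathbb E\|d_j\|^4\le Ch^2$. The process in (i) is a martingale whose increments have variance at most $C(h/q+h^2)$. This proves (i).

For (ii), fix $x$ with $\|x\|^2\le Rq$. Then $|\mathcal E_j|\le C$, and Taylor's formula gives $\mathcal E_j-\mathcal E_{j-1}=\mathcal E_{j-1}(\mathrm itx^\top d_j+\chi_j)$, where
$$|\chi_j|\le C\{(x^\top d_j)^2+h\},\qquad|\mathbb E[\chi_j\mid\mathcal F_{j-1}]|\le Ch^{3/2}.$$
Separating the martingale and predictable parts of the remainder, we get
$$\mathcal E_k-1=\mathrm it\sum_{j\le k}\mathcal E_{j-1}x^\top d_j+r_k(x),\qquad\mathbb E|r_k(x)|^2\le Ch.$$
Since $\|\mathbb E_x[w\mathcal E_{j-1}x]\|\le C\|w\|_2$, the sum integrated against $w$ has second moment at most $C\|w\|_2^2/q$. This proves the first bound.

For the second, take $|w|\le1$. The vector in question equals
$$\mathrm it\sum_{j\le k}G_{j-1}d_j+\mathbb E_x[wr_kx],\qquad G_j=\mathbb E_x[w(\mathcal E_j-1)xx^\top].$$
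The first bound and Lemma B.1(ii) give $\mathbb E\|G_j\|_F^2\le Cq\sqrt h$. Hence the second moment is at most $C(h/q)\sum_{j<k}\mathbb E\|G_j\|_F^2+Ch\le C\sqrt h$. ∎

We also have
$$\max_{m\le n}\mathbb E\|\theta_m\|^3\le C.\tag{B.5}$$
For $q\le n$, this is Lemma A.1. For $n<q$, use $\|\theta_m\|\le C+\|\sum_{j\le m}\zeta_j\|$ and Lemma B.2(i).

### B.2 The Linear Process

Fix a large $L$ and put $\eta=L^{-2}$. We let $n\to\infty$ first and $L\to\infty$ afterwards. Constants $C_L$ may depend on $L$, whereas $c$ and $C$ do not.

Given a terminal index $m^*\le n$, put
$$m_0=(m^*-\lfloor L/h\rfloor)\vee0,\qquad m_1=\begin{cases}m_0+\lfloor L/(2h)\rfloor,&m_0>0,\\0,&m_0=0.\end{cases}$$
By (B.5), the event $\mathcal G=\{\|\theta_{m_0}\|^2\le L\}$ has probability at least $1-C/L$. In this subsection we condition on $\mathcal F_{m_0}$ and work on $\mathcal G$. All limits are uniform in $m^*$, in $\theta_{m_0}$, and in $m\in[m_0,m^*]$.

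Start from $\mu_{m_0}=\theta_{m_0}$, $N_{m_0}=0$ and $\tilde S_{m_0}=0$. With $s_m(x)=x^\top\tilde S_mx/q$, define
$$\begin{aligned}
\tilde A_m&=\mathbb E_x[\bar F_m'(\mu_m^\top x,\eta^2+s_m(x))\,xx^\top],\\
\mu_{m+1}&=\mu_m-h\,\mathbb E_x[\bar F_m(\mu_m^\top x,\eta^2+s_m(x))\,x],\\
N_{m+1}&=(I-h\tilde A_m)N_m+\zeta_{m+1},\\
\tilde S_{m+1}&=(I-h\tilde A_m)\tilde S_m(I-h\tilde A_m)+hV_m.
\end{aligned}$$
Here $0\preceq\tilde A_m\preceq C_LI$ and $\mu_{m+1}=(I-h\mathbb E_x[\omega xx^\top])\mu_m$, with $\omega$ as in (B.4). For large $n$, it follows that $\|\tilde S_m\|_{\rm op}\le CL$ and $\|\mu_m\|\le\sqrt L$.

If $m_0=0$, then $\mu_m=0$. If $m_0>0$, then $q<n$ and (B.4) applies. In both cases,
$$\|\mu_m\|\le\sqrt L\,e^{-c\sqrt L},\qquad m_1\le m\le m^*.\tag{B.6}$$

**Lemma B.3.** *Let $H$ range over a uniformly bounded, uniformly equicontinuous family. Put*
$$D_m(x)=H((\mu_m+N_m)^\top x)-\bar H(\mu_m^\top x,s_m(x)).$$
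*The following limits hold uniformly in $H$.*

*(i) $\mathbb E|\mathbb E_x[wD_m]|^2\to0$, uniformly over deterministic $w$ with $\|w\|_2\le1$.*

*(ii) If the derivatives $H'$ are also uniformly bounded and uniformly equicontinuous, then*
$$\mathbb E\big\|\mathbb E_x\big[\{D_m(x)-\bar H'(\mu_m^\top x,s_m(x))N_m^\top x\}\,x\big]\big\|^2\to0.$$

*(iii) $\|N_m\|^2-\operatorname{tr}\tilde S_m/q\xrightarrow{P}0$.*

*Proof.* Let $P_m=(I-h\tilde A_{m-1})\cdots(I-h\tilde A_{m_0})$. This matrix is predictable, with $\|P_m\|_{\rm op}\le1$ and $\|P_m^{-1}\|_{\rm op}\le C_L$. Hence $M_m=P_m^{-1}N_m$ is a martingale satisfying the hypothesis of Lemma B.2. Moreover, $\tilde S_m=P_m\Gamma_mP_m^\top$ and $\mathbb E\|M_m\|^4\le C_L$.

The quantities in (i) and (ii) are bounded by a constant times $1+\|M_m\|$. It is therefore enough to prove convergence in probability.

*Step 1: a finite net.* Each $s_m$ belongs to $CL$ times the class in Lemma B.1(i), and $\|s_{m+1}-s_m\|_2\le C_Lh$. Record a net element at boundedly many equally spaced times. This shows that the attainable paths $(s_m)$ have a $\delta$-net in $\max_m\|\cdot\|_2$ of size depending only on $L$ and $\delta$.

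Given $\theta_{m_0}$, the pair $(\mu_m,P_m)$ is a deterministic function of this path. By (B.2), the derivative bounds and Gronwall's inequality, that function is $C_L$-Lipschitz into the Euclidean and operator norms. Thus, for each $\delta$, the attainable triples $(\mu_m,P_m,s_m)$ have a deterministic $\delta$-net of bounded size. We choose its elements among attainable triples.

*Step 2: exponentials.* Let $H(y)=e^{\mathrm ity}$ with $t$ fixed; constants in this step may depend on $t$. By (B.2) and Hölder's inequality, discarding $\{\|x\|^2>Rq\}$ changes the integrals by at most $C(1+\|M_m\|)R^{-1/4}$. We may therefore restrict them to $\|x\|^2\le Rq$ and let $R\to\infty$ at the end.

For a deterministic $P$, let $\mathcal E^P$ be the process of Lemma B.2 for the martingale $PM$. Put $w_*(x)=e^{\mathrm it\mu^\top x-t^2s(x)/2}$. At $(\mu,P,s)=(\mu_m,P_m,s_m)$, the function $D_m$ and the braces in (ii) equal, respectively,
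$$w_*(\mathcal E_m^P-1)\qquad\text{and}\qquad w_*(\mathcal E_m^P-1-\mathrm itx^\top PM_m).$$
At each net point, the corresponding integrals tend to zero by Lemma B.2(ii). By (B.2), they are Lipschitz in $(\mu,P,s)$ with constant $C_{L,R}(1+\|M_m\|)$. A union bound over the net, followed by $\delta\to0$, proves (i) and (ii) for exponentials.

The same argument applied to $\|PM_m\|^2-\operatorname{tr}(P\Gamma_mP^\top)/q$, using Lemma B.2(i), proves (iii).

*Step 3: general $H$.* Fix $\varepsilon>0$ and $Y\ge1$. Multiply $H$ by a smooth cutoff equal to one on $[-Y,Y]$, extend periodically, and apply the Arzelà–Ascoli and Fejér theorems. This gives finitely many trigonometric polynomials such that each $H$ is within $\varepsilon$ of one of them on $[-Y,Y]$. They are bounded independently of $\varepsilon$ and $Y$. In case (ii), both statements also hold for first derivatives.

By Chebyshev's inequality and (B.2), replacing $H$ by its polynomial changes either integral by at most a constant times
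$$(1+\|N_m\|)\{\varepsilon+(\sqrt L+\|N_m\|)/Y\}.$$
Let $n\to\infty$, and then $\varepsilon\to0$ and $Y\to\infty$. ∎

**Lemma B.4.** $\mathbb E\|\theta_m-\mu_m-N_m\|^2\le4/L+o(1)$.

*Proof.* Put $\Delta_m=\theta_m-\mu_m-N_m$. Let $r_m$ be the vector in Lemma B.3(ii) for $H=\bar F_m(\cdot,\eta^2)$, so that $\mathbb E\|r_m\|^2\to0$. The martingale differences cancel, leaving
$$\Delta_{m+1}=\Delta_m-h\,\mathbb E_x\big[\{F_m(\theta_m^\top x)-\bar F_m((\mu_m+N_m)^\top x,\eta^2)\}x\big]-hr_m.$$
In particular, $\mathbb E\|\Delta_m\|^2\le C_L$. By (B.3),
$$\|\Delta_{m+1}\|^2\le\|\Delta_m\|^2+4h\eta+2h\|\Delta_m\|\|r_m\|+Ch^2(1+\|r_m\|^2).$$
Take expectations and sum over at most $L/h$ steps, starting from $\Delta_{m_0}=0$. ∎

### B.3 Vanishing of the Shift

Expectations are now unconditional again. Fix $\delta\in(0,1)$. Let $\mathcal X_\delta=\{x:\delta\le\|x\|^2/q\le1/\delta\}$ and $g_m(x)=f_m(\Lambda_m^\top x)\mathbb I\{x\in\mathcal X_\delta\}$.

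**Lemma B.5.** *Uniformly over blocks $\mathcal I\subset\{0,\dots,n-1\}$ of $1/h$ consecutive indices and deterministic $w$ with $\|w\|_2\le1$,*
$$h\sum_{m\in\mathcal I}\mathbb E|\mathbb E_x[wg_m]|^2\to0,\qquad\frac hq\sum_{m\in\mathcal I}\mathbb E\|V_m-v\Sigma\|_*\to0.$$

*Proof.* First let $H$ range over a uniformly bounded, uniformly equicontinuous family of odd functions. Then $\bar H(0,s)=0$, and $\bar H(\cdot,s)$ inherits the modulus of continuity of $H$. Apply Lemma B.4, Lemma B.3(i) and (B.6) with $m^*=m$, and let $L\to\infty$. This gives
$$\sup_{m\le n}\ \sup_{H,w}\ \mathbb E|\mathbb E_x[wH(\theta_m^\top x)]|^2\to0.\tag{B.7}$$

For fixed $\varepsilon>0$, the functions $y\mapsto f(\lambda y)\min(1,|y|/\varepsilon)$, $\lambda>0$, form such a family. Indeed, $z\mapsto f(e^z)$ is bounded, monotone and continuous, hence uniformly continuous. To prove the first assertion, it remains to control the event $|\theta_m^\top x|\le\varepsilon$.

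Let $\psi(y)=(y^2+\varepsilon^2)^{1/2}$. It is convex, with $|\psi'|\le1$ and $\psi''\ge c/\varepsilon$ on $[-2\varepsilon,2\varepsilon]$. Therefore
$$\psi(y+D)-\psi(y)\ge\psi'(y)D+(c/\varepsilon)D^2\,\mathbb I\{|y|\le\varepsilon,\ |D|\le\varepsilon\}.$$
Take $y=\theta_m^\top x$ and $D=(\theta_{m+1}-\theta_m)^\top x$ with $x\in\mathcal X_\delta$. Given $\mathcal F_m$ and $x$, the second moment of $D$ is at least $c\delta h$ and its fourth moment is at most $Ch^2/\delta^2$. Its second moment on $\{|D|\le\varepsilon\}$ is thus at least $c\delta h/2$ for large $n$. Also, $\mathbb E\big|\mathbb E[D\mid\mathcal F_m,x]\big|\le Ch$.

Summing over $\mathcal I$ and using (B.5), we obtain
$$h\sum_{m\in\mathcal I}\mathbb P(|\theta_m^\top x|\le\varepsilon,\ x\in\mathcal X_\delta)\le C\varepsilon/\delta .$$
Together with (B.7), this proves the first assertion on letting $\varepsilon\to0$.

Apply Lemma B.1(ii) to $g_m$, with $m$ drawn uniformly from $\mathcal I$. Since $\|\cdot\|_*\le\sqrt q\,\|\cdot\|_F$,
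$$\frac hq\sum_{m\in\mathcal I}\mathbb E\|\mathbb E_x[g_mxx^\top]\|_*\to0.$$
The remaining terms of $V_m-v\Sigma$ in (5) have trace norm at most $\mathbb E[\|x\|^2\mathbb I\{x\notin\mathcal X_\delta\}]+C\le C\delta q+C$. Let $\delta\to0$. ∎

### B.4 Stability of the Covariance Recursion

For $\epsilon>0$, define $\mathcal A_m^\epsilon(S)=\mathbb E_x[\bar F_m'(0,\epsilon^2+x^\top Sx/q)xx^\top]$. With $S_m=h\Psi_m$, recursion (1) becomes
$$S_{m+1}=(I-hB_m)S_m(I-hB_m)+hv\Sigma,\qquad B_m=\mathcal A_m^{\sqrt h}(S_m).$$
For large $n$, we have $0\preceq hB_m\preceq C\sqrt h\,I\preceq I$. It follows that $\max_{m\le n}\|S_m\|_{\rm op}\le C$. This is immediate if $n\le q$. Otherwise it follows from (B.4), which gives
$$\|S_{m+1}\|_{\rm op}\le\Big(1-\frac{ch}{1+\|S_m\|_{\rm op}^{1/2}}\Big)\|S_m\|_{\rm op}+Ch.$$

Wasserstein contraction of Gaussian approximations to Langevin dynamics appears in Lambert et al. (2022). We need the following discrete version with nonisotropic noise.

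**Lemma B.6.** *Take $m^*=n$. Suppose that $S_m'\succeq0$ and symmetric $B_m'$ satisfy, for $m_1\le m<n$,*
$$S'_{m+1}=(I-hB_m')S_m'(I-hB_m')+hv\Sigma,\qquad\|B_m'-\mathcal A_m^\eta(S_m')\|_{\rm op}\le L^{-3}.$$
*Suppose also that $\max_m\|S_m'\|_{\rm op}\le CL$, and that $S_0'=0$ if $m_1=0$. Then, uniformly over such sequences,*
$$|\operatorname{tr}S_n-\operatorname{tr}S_n'|/q\le CL^{-3/4}+o(1).$$

*Proof.* Let $d^2(S,S')$ be the minimum of $\mathbb E\|Y-Y'\|^2$ over centered jointly Gaussian pairs with covariances $S/q$ and $S'/q$. Put $d_m=d(S_m,S_m')$.

*The drift step.* Let $(Y,Y')$ attain $d_m$. For any centered $W$ jointly Gaussian with $Y$, Gaussian integration by parts gives
$$\mathbb E[W^\top\mathcal A_m^\epsilon(S_m)Y]=\mathbb E\,\mathbb E_x[(W^\top x)\bar F_m(Y^\top x,\epsilon^2)].$$
Taking $\epsilon=\sqrt h$ and $W=B_mY$ shows that $\mathbb E\|B_mY\|^2\le C$. Taking $W=Y-Y'$ here and in the identity for $Y'$, we obtain from (B.3)
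$$\mathbb E[(Y-Y')^\top\{B_mY-\mathcal A_m^\eta(S_m')Y'\}]\ge-2(\eta+\sqrt h).$$
Replacing $\mathcal A_m^\eta(S_m')$ by $B_m'$ costs at most $CL^{-2}$. Let $\bar d_m$ be the distance between $S_{m+1}-hv\Sigma$ and $S'_{m+1}-hv\Sigma$. The coupling $((I-hB_m)Y,(I-hB_m')Y')$ gives
$$\bar d_m^2\le d_m^2+Ch(L^{-2}+\sqrt h)+C_Lh^2.$$

*The noise step.* For $G\succ0$, the inequality $2Y^\top Y'\le Y^\top GY+Y'^\top G^{-1}Y'$ gives
$$q\,d^2(S,S')\ge\operatorname{tr}\{S(I-G)+S'(I-G^{-1})\}.$$
Equality holds if $GSG=S'$, by taking $Y'=GY$. Both $S_{m+1}$ and $S'_{m+1}$ are positive definite, so we can choose $G\succ0$ with $GS_{m+1}G=S'_{m+1}$. Then
$$q\,d_{m+1}^2\le q\,\bar d_m^2-hv\operatorname{tr}\{\Sigma(G+G^{-1}-2I)\}.$$

Work in an eigenbasis of $G$, with eigenvalues $t_j$, and let $a_j$ be the diagonal entries of $S_{m+1}$. We have $a_j\le C$ and $t_j^2a_j\le CL$, so $t_ja_j\le C\sqrt L$. Hence
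$$q\,d_{m+1}^2=\sum_ja_j(1-t_j)^2\le C\sqrt L\operatorname{tr}(G+G^{-1}-2I).$$
Since $\Sigma\succeq\kappa^2I$, the two steps combine to give
$$(1+ch/\sqrt L)\,d_{m+1}^2\le d_m^2+Ch(L^{-2}+\sqrt h)+C_Lh^2.$$

Either $d_{m_1}=0$, or $d_{m_1}^2\le CL$ and $n-m_1\ge L/(3h)$. In both cases, $d_n^2\le CL^{-3/2}+o(1)$. Finally, $|(\operatorname{tr}S_n/q)^{1/2}-(\operatorname{tr}S_n'/q)^{1/2}|\le d_n$ and $\operatorname{tr}S_n/q\le C$. ∎

## C Proofs of the Limit Theorems

### C.1 Theoretical Properties of Imbalance Measure

**Proof of Theorem 3.2 and Theorem 4.2(ii)–(iii).** Take $m^*=n$. Define $S_m'$ by the recursion for $\tilde S_m$, using the same matrices $\tilde A_m$ but replacing $V_m$ by $v\Sigma$. On $\mathcal G$, Lemma B.5 gives
$$\max_m\|S_m'-\tilde S_m\|_*/q\le\frac hq\sum_{m=m_0}^{n-1}\|V_m-v\Sigma\|_*=o_P(1).$$
By (B.2), (B.6) and the derivative bounds,
$$\max_{m\ge m_1}\|\tilde A_m-\mathcal A_m^\eta(S_m')\|_{\rm op}\le CL^{9/2}e^{-c\sqrt L}+o_P(1).$$
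For large $L$, Lemma B.6 therefore applies with $B_m'=\tilde A_m$, except on a subset of $\mathcal G$ of vanishing probability. Together with Lemma B.3(iii), this gives, on $\mathcal G$,
$$\big|\|N_n\|^2-\operatorname{tr}S_n/q\big|\le CL^{-3/4}+o_P(1).$$

Now use Lemma B.4 and (B.6), and let $L\to\infty$. We obtain $\|\theta_n\|^2-\operatorname{tr}S_n/q\to0$ in probability, and in $L_1$ by (B.5). Theorems 3.1 and 4.1 give $\mathbb E\|\theta_n\|^2\asymp1$. Hence $\operatorname{tr}S_n/q\asymp1$ and $\mathrm{Imb}_n\simeq\operatorname{tr}\Psi_n$.

Each closed form follows from another application of Lemma B.6.

*The case $q=o(n)$ under (2).* Here $h=1/q$, and $m_1>0$ for large $n$. The left side of the equation defining $\sigma_n$ increases continuously and strictly from 0 to $\infty$, so the root is unique. This also holds for IE-CAR, where $\sigma_n=v\operatorname{tr}\Sigma/(2\beta)$.

Put $\sigma=\sigma_n/q$ and $a=\bar F_n'(0,\sigma^2)$. The equation reads $2a\sigma^2=v\operatorname{tr}\Sigma/q$. Since $c/(1+\sigma)\le a\le1/\sigma$, both $a$ and $\sigma$ are of constant order. The constant matrices
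$$B'=a\Sigma,\qquad S'=v(2aI-ha^2\Sigma)^{-1}$$
satisfy the recursion in Lemma B.6. By (2), $x^\top S'x/q-\sigma^2\xrightarrow{P}0$. Also, $\bar F_m'(0,s)=\lambda\bar F_n'(0,\lambda^2s)$, where $\lambda=(n/m)^\gamma\to1$ uniformly for $m\ge m_1$. Bounded convergence and (B.2) give
$$\|\mathcal A_m^\eta(S')-a\Sigma\|_{\rm op}\le C\eta^2+o(1)\le L^{-3}$$
for large $L$ and $n$. Lemma B.6 yields $\operatorname{tr}\Psi_n\sim q^2v/(2a)=q\sigma_n^2/\operatorname{tr}\Sigma$. This proves Theorems 3.2(i) and 4.2(iii).

*The case in Theorem 3.2(ii).* For large $L$, we have $m_1=0$. Take $S_m'=z_mI$ and $B_m'=\bar F_m'(0,\eta^2+z_m)I$, with $z_0=0$ and $z_m$ determined by the recursion in Lemma B.6. By (2) and (B.2), $\|B_m'-\mathcal A_m^\eta(S_m')\|_{\rm op}\to0$ uniformly in $m$.

The numbers $y_m=z_m/(qh)$ satisfy
$$y_{m+1}=y_m+\frac1q\Big\{v-\frac{2\beta y_m}{(y_m+\eta^2/(qh))^{1/2}}\Big\}+O(q^{-2}).$$
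This is an Euler scheme for a Lipschitz vector field that is uniformly within $2\beta\eta$ of the decreasing field $v-2\beta\sqrt y$. Hence $|y_n-y(t)|\le2\beta\eta t+o(1)$. Apply Lemma B.6 and let $L\to\infty$.

*The case $n=o(q)$.* Now $\|\mathcal A_m^\eta(S)\|_{\rm op}\le C_L(qh)^{-1/2}\to0$ for all $S\succeq0$. Lemma B.6 with $B_m'=0$ and $S_m'=mhv\Sigma$ proves Theorem 3.2(iii). ∎

**Proof of Theorem 4.2(i).** Use the scaling (B.1) with $h=n^{-\gamma}$, so that $qh\to0$. Put $a=|\ell'(0)|$ and $m_0=n-\lfloor L/h\rfloor$. Lemma A.1 again gives (B.5).

Uniformly for $m_0\le m<n$, we have $|F_m(y)|\le C|y|$, and $F_m(y)\to ay$ uniformly on compact sets. Since $\mathbb E|\theta_m^\top x|^3\le C$, the vector
$$r_m=\mathbb E_x[\{F_m(\theta_m^\top x)-a\theta_m^\top x\}x]$$
tends to zero in $L_2$, uniformly in $m$. By (5) and (B.2), $\mathbb E\|V_m-v\Sigma\|_{\rm op}=O(\sqrt{qh})$.

With $Q=I-ha\Sigma$,
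$$\theta_n=Q^{n-m_0}\theta_{m_0}+\sum_{m=m_0}^{n-1}Q^{n-m-1}\zeta_{m+1}-h\sum_{m=m_0}^{n-1}Q^{n-m-1}r_m.$$
The first and third terms have total $L_2$ norm at most $Ce^{-cL}+o(1)$. By Lemma B.2(i), the squared norm of the second differs by $o(1)$ in $L_1$ from
$$\frac{hv}q\sum_{j=0}^{n-m_0-1}\operatorname{tr}(Q^{2j}\Sigma)=\frac v{2a}+O(e^{-cL})+o(1).$$
Letting $L\to\infty$ gives $\|\theta_n\|^2\to v/(2a)$ in $L_1$. ∎

### C.2 Theoretical Properties of Additional Covariates

**Proof of Theorems 3.3 and 4.3.** By uniform integrability, truncation and rescaling, we may assume $|Z|\le1$. Put $w(x)=\mathbb E[Z\mid\phi=x]$. Up to a martingale term of $L_2$ norm $O(n^{-1/2})$, the average in (4) equals
$$-\frac1n\sum_{m=0}^{n-1}\mathbb E_x[f_m(\Lambda_m^\top x)w(x)].$$
By passing to subsequences, it suffices to treat the cases $n^\gamma=O(q)$ and $q=o(n^\gamma)$.

In the first case, cover the indices by at most $2nh$ blocks of length $1/h$. By Lemma B.5, the expected absolute value of the display is at most
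$$o(1)+\mathbb P(\|\phi\|^2<\delta q)+K\delta .$$
Let $n\to\infty$ and then $\delta\to0$, using (3).

The second case occurs only for IR-CAR. Lemma A.1 gives $\mathbb E|f_m(\Lambda_m^\top x)|\le C\sqrt{qn^\gamma}/m^\gamma$, which tends to zero uniformly for $m\ge\varepsilon n$. The earlier indices contribute at most $\varepsilon+1/n$. Letting $\varepsilon\to0$ completes the proof. ∎
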